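# Width, weights and the Deep Galerkin objective: sharp rates for linear parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sirignano and Spiliopoulos proved that networks with one hidden layer can drive the objective function of the Deep Galerkin Method to zero, but gave no rate. We find the best possible rate for constant-coefficient parabolic equations in $d\ge2$ space dimensions. The initial datum is fixed, has smoothness exactly $r$, and is singular in an open set of directions. Suppose the network has $n$ units and its output weights have absolute sum at most $e^B$, where $C_0\log n\le B\le\infty$. Then the smallest objective, over all $C^2$ activation functions bounded by one, has exact order
$$\max\Big\{\Big(\frac{\log n}{nB}\Big)^{2r/d},\ \Big(\frac{\log n}{n}\Big)^{2r/(d-1)}\Big\}.$$
So units and digits of cancellation are interchangeable up to a saturation point. For an activation attaining this rate, minimizers of the objective are not quasi-optimal in $L^\infty_tL^2_x$. For the European arithmetic basket call in log-prices, at zero interest rate, tanh networks with output weights of absolute sum at most $n^2$ have smallest objective $n^{-3/d+o(1)}$.

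## 1 Shallow networks and high-dimensional PDEs

The cost of a mesh grows exponentially with the dimension. The Deep Galerkin Method (DGM) of Sirignano and Spiliopoulos [14] avoids the mesh by training a network $f(t,x)$ to minimize an objective function $J(f)$. This is the sum of the squared errors in the equation, the boundary condition and the initial condition. Theorem 7.1 of [14] shows, for quasilinear parabolic equations with suitably regular solutions, that one hidden layer with any bounded nonconstant $C^2$ activation makes $J$ arbitrarily small. It does not bound the number of units or the size of the weights.

We determine how far that theorem can be improved for linear equations with constant coefficients. The obstacle is one that [14] meets numerically: a payoff with a kink produces a rapidly changing layer near the initial time. A Fourier mode of frequency $m$ decays in time $m^{-2}$. A hidden unit, in contrast, is a travelling wave that keeps its shape. The network must produce the decay by cancellation between units, and we compute what this costs.

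Section 1.1 summarizes the results and Section 1.2 discusses earlier work. Section 2 fixes the setting, Section 3 states the main theorems, and Section 4 treats option payoffs and the tanh activation. Section 5 concludes. The proofs are collected in the appendices.

### 1.1 The best possible rate

Let $n$ be the width and let $e^B$ bound the absolute sum of the output weights. Thus $B$ measures how many digits may cancel when the network is evaluated. Set
$$m_*=m_*(n,B)=\min\Big\{\Big(\frac{nB}{\log n}\Big)^{1/d},\ \Big(\frac n{\log n}\Big)^{1/(d-1)}\Big\}.\tag{1.1}$$
For $d\ge2$, data satisfying Condition 3.1, and $B\ge C_0\log n$, we prove that
$$\inf J\asymp m_*^{-2r}.$$
The lower bound holds for every activation and all inner weights. The upper bound holds for one fixed, artificial activation allowed by [14].

With polynomially large weights the rate is $n^{-2r/d}$. As $B$ grows, the rate depends on $B$ only through the product $nB$, until it saturates at $(\log n/n)^{2r/(d-1)}$. The logarithm is caused by the residual term of $J$: the same networks approximate the solution itself at a strictly better rate.

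### 1.2 Relevant literature

Theorem 7.1 of [14] rests on Hornik's density theorem [6]. Convergence of DGM training at infinite width is studied in [15]. For Kolmogorov equations, [1] constructs deeper tanh networks with small residual at a dimension-independent rate. For least-squares methods with shallow ReLU$^k$ networks, [10] gives rates that match Kolmogorov widths of Sobolev classes. Escape of the parameters to infinity at fixed width is studied in [16]. We know of no earlier matching bounds for $J$ on a fixed PDE with free inner weights and an arbitrary activation.

Maiorov [8] proved that $n$ ridge functions approximate a Sobolev ball of order $r$ in $d$ variables at the rate $n^{-r/(d-1)}$; see [3] for extensions. Applied to the initial term of $J$, this gives the lower bound $n^{-2r/(d-1)}$ for worst-case data. Our bound is larger in every regime, and larger by a power of $n$ when the weights are polynomial. Lower bounds for radial functions appear in [2, 7, 11]. Oskolkov [11] also found that freely chosen directions accelerate the approximation of planar harmonic functions. This is the closest precedent for our upper bound. The idea of an activation that imitates every ridge profile is due to Maiorov and Pinkus [9].

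A trade-off between resolution and exponential ill-conditioning is known for approximation from equispaced samples [13]. That evanescent modes require exponentially large combinations of plane waves is studied in [12]. Our lower bound borrows the lexicographic form of Szegő's prediction argument from Helson and Lowdenslager [4], and uses Ehrenpreis-type cutoff functions [5, Chapter 1].

## 2 The objective function and the networks

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be a bounded smooth domain. Write $\Omega_T=(0,T]\times\Omega$ and $\partial\Omega_T=(0,T]\times\partial\Omega$. Let
$$\mathcal A=\sum_{i,j}\mathsf a_{ij}\partial_i\partial_j+\mu\cdot\nabla$$
have constant coefficients, with $\mathsf a$ symmetric and positive definite. Consider
$$\mathcal G[u]:=\partial_tu-\mathcal Au=0\ \text{ in }\Omega_T,\qquad u=g\ \text{ on }\partial\Omega_T,\qquad u(0,\cdot)=u_0 .$$
The DGM objective is
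$$J(f)=\|\mathcal G[f]\|_{L^2(\Omega_T)}^2+\|f-g\|_{L^2(\partial\Omega_T)}^2+\|f(0,\cdot)-u_0\|_{L^2(\Omega)}^2 .$$
Sampling densities bounded above and below would change only the constants.

Call $\psi$ *admissible* if $\psi\in C^2(\mathbb R)$ and $|\psi|\le1$. For $0<B\le\infty$ define
$$\mathfrak C^n_B(\psi)=\Big\{\sum_{j=1}^n\beta_j\,\psi(a_jt+b_j\cdot x+c_j):\ \sum_j|\beta_j|\le e^B\Big\}.$$
The real parameters $a_j,b_j,c_j$ are unrestricted. The class used in [14] is the case $B=\infty$.

Constants may depend on the PDE, its data and the dimension, but not on $n$, $B$ or $\psi$. We write $\hat v(\xi)=\int e^{-i\xi\cdot x}v(x)\,dx$.

## 3 Sharp approximation theorem for the objective function

**Condition 3.1.** The initial datum extends to a real function $u_0\in L^2(\mathbb R^d)$, and the following hold for some $r>0$.

1. $\int_{|\xi|>m}|\hat u_0|^2\,d\xi\le Cm^{-2r}$ for $m\ge1$.
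2. The solution is $u=e^{t\mathcal A}u_0+u^{\rm sm}$ with $u^{\rm sm}\in C^\infty(\overline{\Omega_T})$.
3. For some $\zeta\in C_c^\infty(\Omega)$, we have $|\widehat{\zeta u_0}(\xi)|\ge c|\xi|^{-r-d/2}$ for all large $\xi$ in a nonempty open cone.

Part 1 says that $u_0$ has smoothness $r$. Part 2 says that the lateral boundary creates no further singularities. Part 3 says that $r$ cannot be improved inside $\Omega$, in an open set of directions.

### 3.1 A lower bound for every activation

**Theorem 3.2.** *Assume Condition 3.1. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, $\log n\le B\le\infty$, every admissible $\psi$ and every $f\in\mathfrak C^n_B(\psi)$,*
$$\|f(0,\cdot)-u_0\|_{L^2(\Omega)}+m_*^{-1/2}\|\mathcal G[f]\|_{L^2(\Omega_T)}\ge c\,m_*^{-r}.\tag{3.1}$$
*In particular, $J(f)\ge\frac12c^2m_*^{-2r}$.*

The proof is in Appendix A. It does not use the boundary term, so reweighting that term cannot help.

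### 3.2 The lower bound is attained

Write $\|v\|_*=\sup_{0\le t\le T}\|v(t,\cdot)\|_{L^2(\Omega)}$.

**Theorem 3.3.** *There is an admissible $\psi_*\in C^\infty(\mathbb R)$, independent of the PDE, with the following property. Under parts 1 and 2 of Condition 3.1, there are $C_0,C,n_0$ such that for $n\ge n_0$ and $C_0\log n\le B\le\infty$,*
$$\inf_{f\in\mathfrak C^n_B(\psi_*)}J(f)\le Cm_*^{-2r},\qquad \inf_{f\in\mathfrak C^n_B(\psi_*)}\|f-u\|_*\le C(\log n)^{-r/d}m_*^{-r}.$$

The proof is in Appendix B.

**Corollary 3.4.** *Assume Condition 3.1, fix $K>1$, and let $n$ be large.*

*(a) If $\psi$ is admissible and $f\in\mathfrak C^n_\infty(\psi)$ satisfies $J(f)\le K(\log n/n)^{2r/(d-1)}$, then*
$$\sum_j|\beta_j|\ge\exp\big(c_K(n/\log n)^{1/(d-1)}\big).$$

*(b) Let $B\ge C_0\log n$. If $f$ minimizes $J$ over $\mathfrak C^n_B(\psi_*)$ up to the factor $K$, then*
$$\|f-u\|_*\ge c(\log n)^{r/d}\inf_{f'\in\mathfrak C^n_B(\psi_*)}\|f'-u\|_* .$$

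*Proof.* For (a), apply Theorem 3.2 with $B=\max\{\log n,\log\sum_j|\beta_j|\}$. It gives $nB/\log n\ge c_K(n/\log n)^{d/(d-1)}$.

For (b), the first bound of Theorem 3.3 makes the residual term in (3.1) $O(m_*^{-r-1/2})$. Hence $\|f-u\|_*\ge\frac c2m_*^{-r}$. Now compare with the second bound. ∎

**Remark 3.5.** Classical Galerkin methods are quasi-optimal: by Céa's lemma, their error is within a constant factor of the best approximation. Part (b) shows that DGM does not have this property in the norm $\|\cdot\|_*$, even with exact integration and global optimization.

## 4 Payoffs with a curved kink

Let $s\ge0$ be an integer. We say that $u_0$ has a *curved singularity of order $s$* if
$$u_0=\zeta_1\,\Phi^s\,\mathbf 1_{\{\Phi>0\}},\qquad \zeta_1\in C_c^\infty(\mathbb R^d),\quad\Phi\in C^\infty(\mathbb R^d),$$
and two conditions hold. On $\{\Phi=0\}\cap\operatorname{supp}\zeta_1$, neither $\nabla\Phi$ nor the Gaussian curvature of $\{\Phi=0\}$ vanishes. Also, $\zeta_1\ne0$ at some point of $\{\Phi=0\}\cap\Omega$.

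**Theorem 4.1.** *Suppose that $u_0$ has a curved singularity of order $s$ and that part 2 of Condition 3.1 holds. Then all of Condition 3.1 holds, with $r=s+\frac12$. Moreover, if $2\log n\le B\le n^{o(1)}$, then*
$$\inf_{f\in\mathfrak C^n_B(\tanh)}J(f)=n^{-(2s+1)/d+o(1)}.$$

The proof is in Appendix C. In this range of weights, no activation has a better exponent than tanh, which is the activation used in the experiments of [14].

**Example 4.2 (Basket call).** Take the Black–Scholes model with zero interest rate, constant dividend rates and nondegenerate covariance. In log-prices and time to maturity, the price $u$ of a European option satisfies $\mathcal G[u]=0$. Take the arithmetic payoff of [14, Section 4.4],
$$\max\{\Phi,0\},\qquad\Phi(x)=\frac1d\sum_ie^{x_i}-K .$$
Let $\Omega$ meet $\{\Phi=0\}$, and let $g$ be the exact price on the boundary.

The Hessian of $\Phi$ is positive definite, so the kink is curved. Choose $\zeta_1=1$ near $\overline\Omega$. The rest of the payoff is supported away from $\overline\Omega$, so it contributes a function that is smooth on $\overline{\Omega_T}$. Hence all our results apply with $r=3/2$, and the exponent for tanh is $3/d$.

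**Example 4.3 (A classical solution).** Take the heat equation with $g=0$ and $u_0=\max\{\rho^2-|x-x_0|^2,0\}^3$, supported inside $\Omega$. The function $u-e^{t\Delta}u_0$ has zero initial data. Its boundary data are smooth and vanish to infinite order at $t=0$. It is therefore smooth on $\overline{\Omega_T}$, and our results apply with $r=7/2$. Since $u_0\in C^{2,1}$, this problem also satisfies the hypotheses of [14, Theorem 7.1].

## 5 Conclusion

Example 4.3 shows that no quantitative form of [14, Theorem 7.1] can have an algebraic rate with a dimension-independent exponent. For the equations considered here we have found the exact rate and the size of the weights needed to reach it.

The dimension is fixed throughout, and we do not track the dependence of the constants on it. We do not treat free boundaries, sampling or training. The sharp constants and logarithms of Theorem 3.3 use an artificial activation with unrestricted biases. The exact rate for tanh with exponentially large weights remains open, as does the extension to variable coefficients.

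## Appendix A. Proof of the lower bound

The following conventions apply in all three appendices. Write $D=-i\nabla$ and $\mathcal S_m=\{m\le|\xi|\le2m\}$. A *ridge sum* with $n$ terms is a function
$$f=\sum_{j=1}^n\phi_j(a_jt+b_j\cdot x),\qquad\phi_j\in C^2(\mathbb R).$$
Its *size* is $\sum_j\sup_{\mathbb R}|\phi_j|$.

The substitution $x\mapsto\mathsf a^{-1/2}(x+\mu t)$ turns $\mathcal G$ into $\partial_t-\Delta$. It preserves ridge sums, their size, and Condition 3.1. We work in these coordinates. The space-time domain then lies in some cylinder $[0,T]\times\{|x|\le R\}$. It contains a cylinder $(0,T')\times U$, where $U$ is a neighbourhood of $E=\operatorname{supp}\zeta$.

In this appendix, $h=(\partial_t-\Delta)f$ and $\|h\|$ is its norm in $L^2((0,T')\times U)$. The number $\epsilon>0$ is always small enough that the $3\epsilon$-neighbourhood of $E$ lies in $U$.

### A.1 Filters detect the data

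An *$(\epsilon,m)$-filter* is the Fourier transform $\mathbf F$ of an integrable function with values in a Hilbert space and support in $\{|x|\le\epsilon\}$, such that:

- $|\mathbf F|\le C_*$ everywhere;
- $|\mathbf F(\xi)|\le m^{-r-1}$ for $|\xi|\le m/C_*$;
- $|\mathbf F|\ge1/C_*$ on $\mathcal S_m$, outside a set of measure at most $\epsilon m^d$.

Here $C_*\ge2$ is a sufficiently large constant depending only on $d$.

**Lemma A.1.** *If $\epsilon$ is small and $m$ is large, every $(\epsilon,m)$-filter satisfies $\|\mathbf F(D)u_0\|_{L^2(E)}\ge cm^{-r}$.*

*Proof.* Split $u_0=v_0+v_1$ into frequencies below and above $m/C_*$. Then $\|\mathbf F(D)v_0\|_2\le Cm^{-r-1}$ and $\|v_1\|_2\le Cm^{-r}$.

On $\mathcal S_m$, the function $\widehat{\zeta v_0}$ decays faster than any power of $m$. The cone in Condition 3.1 occupies a fixed fraction of $\mathcal S_m$. So for small $\epsilon$,
$$\|\mathbf F(D)(\zeta v_1)\|_2\ge c_1m^{-r},$$
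with $c_1$ independent of $\epsilon$.

By Bernstein's inequality, $|\mathbf F(\xi+\eta)-\mathbf F(\xi)|\le C_*\epsilon|\eta|$. Writing $\zeta$ as a Fourier integral, we see that the commutator $[\mathbf F(D),\zeta]$ has norm at most $C_*\epsilon\int|\eta||\hat\zeta(\eta)|\,d\eta$. Therefore
$$\|\zeta\,\mathbf F(D)u_0\|_2\ge(c_1-C\epsilon-C/m)\,m^{-r}.\qquad∎$$

We next construct, under two different hypotheses, a filter that barely detects the network:
$$\|\mathbf F(D)f(0,\cdot)\|_{L^2(E)}\le m^{-1/2}\|h\|+m^{-r-1}.\tag{A.1}$$

### A.2 Ridge sums of bounded size

**Proposition A.2.** *Given $\epsilon$, there is $\delta>0$ such that the following holds for large $m$. If $\log m\le B\le\delta m$ and $nB\le\delta m^d\log m$, then every ridge sum with $n$ terms and size at most $e^B$ satisfies (A.1) for some $(\epsilon,m)$-filter.*

*Proof.* Put $N=\lfloor\epsilon_1m\rfloor$. We choose $\epsilon_1$ small in terms of $\epsilon$, and then $\delta\le\epsilon_1/5$ small in terms of both. Normalize each nonzero $b_j$ to have length one.

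**Step 1: a polynomial that is small on $n$ curves.** Consider polynomials
$$A(w,z)=\sum_kw^kA_k(z),\qquad w\in\mathbb C,\quad z\in\mathbb C^d,$$
of degree at most $N$ in each variable. Let $\|A\|$ be the $\ell^2$ norm of the coefficients. For $b_j\ne0$ define
$$(\mathcal R_jA)(\rho)=A\Big(\frac{ia_j+\rho}{ia_j-\rho},\ e^{i\rho b_j/m}\Big),\qquad\rho\in I=\{m/2\le|\rho|\le3m\},$$
where the exponential is taken coordinatewise.

In the complex $m/4$-neighbourhood of $I$, the first argument has modulus at most $1+2|\rho|/|\operatorname{Re}\rho|\le C$, whatever the value of $a_j$. So $\mathcal R_jA$ is analytic there and bounded by $C^N\|A\|$. Truncate its Chebyshev series on the two intervals of $I$. This shows that $\mathcal R_j$, as a map into $H^1(I)$, is within $e^{-N}$ of a map of rank at most $CN$. Also $\|\mathcal R_j\|\le m^C$, because all the arguments have modulus one on $I$.

Set $\eta=e^{-B}m^{-r-3}$, so that $\eta\ge e^{-N/2}$. The preceding bounds give
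$$\log\det(\mathrm{Id}+\eta^{-2}\mathcal R_j^*\mathcal R_j)\le CNB.$$
For positive semidefinite matrices, $\det(\mathrm{Id}+X+Y)\le\det(\mathrm{Id}+X)\det(\mathrm{Id}+Y)$. Hence the quadratic form
$$\|A\|^2+\eta^{-2}\sum_j\|\mathcal R_jA\|_{H^1(I)}^2$$
has determinant at most $e^{CnNB}$ in the monomial basis.

Order the $(N+1)^{d+1}$ monomials lexicographically, comparing the exponent of $w$ first. By Gram–Schmidt, the determinant is the product of the squared distances, in this form, from each monomial to the span of the larger ones. One of these distances is at most
$$H:=\exp(CnB/N^d)\le m^{C\delta/\epsilon_1^d}.$$
We obtain a polynomial whose lexicographically smallest term has coefficient one. Divide it by the largest possible power of $w$. On $I$ we have $|w|=1$ and $|dw/d\rho|\le C/m$, so the resulting polynomial $A$ satisfies
$$\|A\|\le H,\qquad\|\mathcal R_jA\|_{H^1(I)}\le2\eta H.\tag{A.2}$$

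Give $\mathbb T^d$ its normalized measure. The smallest term of $A_0$ has coefficient one, so Jensen's formula, applied in each variable in turn, gives $\int_{\mathbb T^d}\log|A_0|\ge0$. Therefore
$$\int\log^-|A_0|\le\int\log^+|A_0|\le1+\log H.$$
Define
$$G=\Big\{\theta\in\mathbb T^d:\ |A_0(e^{i\theta})|\ge m^{-1/8},\ \ \sum_k|A_k(e^{i\theta})|^2\le m^{1/4}\Big\}.$$
By Markov's inequality,
$$|\mathbb T^d\setminus G|\le\frac{8(1+\log H)}{\log m}+H^2m^{-1/4}.\tag{A.3}$$
By the choice of $\delta$, we may assume that $H\le m^{1/16}$ and that (A.3) is as small as we wish.

**Step 2: an operator that almost annihilates $f$.** Choose a smooth $\Theta$ with $0\le\Theta\le1$, equal to one on $\mathcal S_m$ and supported in $\{m/2\le|\xi|\le3m\}$, such that
$$|\partial^\alpha\Theta|\le(CN/m)^{|\alpha|}\quad\text{for }|\alpha|\le N.$$
It is obtained by convolving the indicator of an annulus with $N$ bumps of radius $m/(4N)$.

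Let $L_k$ be the Laguerre polynomials. The functions $\ell_k(y)=e^{-y/2}L_k(y)$ are orthonormal on $(0,\infty)$. Define kernels by their spatial Fourier transforms:
$$\hat\kappa=\Theta,\qquad\hat K_k(t,\xi)=\Theta(\xi)\,\ell_{k-1}(2t|\xi|^2),\quad1\le k\le N.$$

We have $|L_k(y)|\le\sum_i\binom ki|y|^i/i!\le9^ke^{|y|/8}$. Hence $|\ell_k(y)|\le9^ke^{-|y|/8}$ for $|\arg y|\le\pi/3$. Also $\ell_k'=-\frac12\ell_k-\sum_{i<k}\ell_i$. Apply Cauchy's estimates in $\xi$ on polydiscs of radius $cm$, and integrate by parts $N$ times in the Fourier integral. It follows that $K_k$, $\partial_tK_k$ and the first two spatial derivatives of $K_k$ are bounded by
$$C^Ne^{-cm^2t}\min\big\{1,\ (N/(m|x|))^N\big\},$$
with $C,c$ depending only on $d$. For small $\epsilon_1$, their $L^1$ norms over $\{|x|\ge\epsilon/2\}\cup\{t\ge T'/2\}$ are at most $e^{-N}$. Likewise $\kappa=K_k(0,\cdot)$ has $L^1$ norm at most $e^{-N}$ over $\{|x|\ge\epsilon/2\}$.

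Set
$$v=\kappa*f(0),\qquad\mathcal K_kf=-v-\int_0^\infty\big((\partial_t+\Delta)K_k(t)\big)*f(t)\,dt .$$
The second expression is $\int_0^\infty K_k(t)*h(t)\,dt$ after integration by parts, and it is defined for all bounded $f$. Let $\mathsf S$ be the tuple of shifts by $1/m$ in the coordinate directions, and put
$$\mathcal Tf=A_0(\mathsf S)v-\sum_{k\ge1}A_k(\mathsf S)\mathcal K_kf .$$

For a plane wave $e^{i\tau t+i\xi\cdot x}$, write $w=(i\tau+|\xi|^2)/(i\tau-|\xi|^2)$. The Laplace transform of the Laguerre functions gives
$$\int_0^\infty\ell_{k-1}(2t|\xi|^2)\,(i\tau+|\xi|^2)\,e^{i\tau t}\,dt=-w^k.$$
So $\mathcal T$ maps this wave to $\Theta(\xi)A(w,e^{i\xi/m})e^{i\xi\cdot x}$.

The operator $\mathcal T$ integrates spatial translates of $f$ against a finite measure. It annihilates terms with $b_j=0$, since $\Theta(0)=0$. On any other term it convolves $\phi_j$ with a measure on $\mathbb R$ whose Fourier transform is $\Theta(\rho b_j)\mathcal R_jA(\rho)$. The total variation of that measure is at most a constant times the $H^1$ norm of its transform. By (A.2),
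$$|\mathcal Tf|\le Ce^B\eta H\le Cm^{-r-5/2}.$$

**Step 3: localization.** Fix a smooth cutoff $0\le\chi\le1$ supported in $[0,T')\times U$. Let it equal one when $t\le T'/2$ and $\operatorname{dist}(x,E)\le2\epsilon$. Define
$$g_k=\int_0^\infty K_k(t)*(\chi h)(t)\,dt .$$
Plancherel's theorem in $x$ and Bessel's inequality in $t$ give
$$\sum_k\|g_k\|_2^2\le2m^{-2}\|h\|^2.\tag{A.4}$$

Move all derivatives in $g_k$ off $f$ by integration by parts. At points within $\epsilon$ of $E$, the result differs from $\mathcal K_kf$ only through the tails of the kernels. So the difference is $O(e^{B-N})$. Consequently
$$\Big|A_0(\mathsf S)v(x)-\sum_{k\ge1}A_k(\mathsf S)g_k(x)\Big|\le m^{-r-2}\tag{A.5}$$
whenever all points $x+l/m$, $l\in\{0,\dots,N\}^d$, lie within $\epsilon$ of $E$.

**Step 4: division by $A_0$.** Let $P=\lfloor\epsilon m/(2\sqrt d)\rfloor$ and $\Lambda=\{1,\dots,P\}^d$. Let $\partial\Lambda$ be the set of $j\in\mathbb Z^d$ for which $j+\{0,\dots,N\}^d$ meets both $\Lambda$ and its complement. Then $|\partial\Lambda|\le CNP^{d-1}$.

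For $y\in E$ and a function $\varphi$, define an element of $L^2(\mathbb T^d)$ by
$$[\varphi]_y(\theta)=P^{-d/2}\sum_{j\in\Lambda}\varphi(y+j/m)\,e^{-ij\cdot\theta}.$$
Comparing Fourier coefficients and using (A.5), we get
$$A_0(e^{i\theta})[v]_y=\sum_{k\ge1}A_k(e^{i\theta})[g_k]_y+e_y+e_y'.$$
Here $\|e_y\|\le m^{-r-2}$, and $e_y'$ is a combination of the functions $e^{-ij\cdot\theta}$ with $j\in\partial\Lambda$.

Let $\mathcal W$ be the span of $\mathbf 1_G\,e^{-ij\cdot\theta}/A_0(e^{i\theta})$ over $j\in\partial\Lambda$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb T^d)$ onto $L^2(G)\ominus\mathcal W$. Dividing by $A_0$ on $G$ and applying $\Pi$ removes $e_y'$, so
$$\|\Pi[v]_y\|\le m^{1/4}\Big(\sum_k\|[g_k]_y\|^2\Big)^{1/2}+m^{1/8-r-2}.$$
By (A.4), the right side has $L^2(E)$ norm at most $Cm^{-3/4}\|h\|+Cm^{-r-15/8}$.

Let $\kappa'=\kappa\,\mathbf 1_{\{|x|\le\epsilon/2\}}$, and define
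$$\mathbf F(\xi)=\widehat{\kappa'}(\xi)\,\Pi\,\mathbf e_{\xi/m},\qquad\mathbf e_\vartheta(\theta)=P^{-d/2}\sum_{j\in\Lambda}e^{ij\cdot(\vartheta-\theta)}.$$
Then $\mathbf F(D)f(0,y)=\Pi[v]_y+O(e^{B-N})$, which proves (A.1).

It remains to check that $\mathbf F$ is a filter. Its kernel is supported in $\{|x|\le\epsilon\}$. The first two properties follow from $\|\mathbf e_\vartheta\|=1$ and $|\widehat{\kappa'}-\Theta|\le e^{-N}$. For the third,
$$\int_{\mathbb T^d}\|(\mathrm{Id}-\Pi)\mathbf e_\vartheta\|^2d\vartheta=P^{-d}\sum_{j\in\Lambda}\|(\mathrm{Id}-\Pi)e^{-ij\cdot\theta}\|^2\le|\mathbb T^d\setminus G|+P^{-d}|\partial\Lambda|.$$
This is arbitrarily small when $\epsilon_1$ and then $\delta$ are small. Since $\mathcal S_m/m\subset(-\pi,\pi)^d$, Markov's inequality gives the third property. ∎

### A.3 Ridge sums of arbitrary size

Without a bound on the size, no error term can be tolerated. We therefore use exact differential identities.

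**Proposition A.3.** *Given $\epsilon$, there is $\delta>0$ such that the following holds for large $m$. If $n\le\delta m^{d-1}\log m$, then every ridge sum with $n$ terms satisfies (A.1) for some $(\epsilon,m)$-filter.*

*Proof.* The filter will depend only on the $(a_j,b_j)$. By mollification we may therefore assume that the $\phi_j$ are smooth. In this proof $C$ and $c$ depend only on $d$.

**Step 1: a radial weight.** Fix a real radial $\kappa_0\in C_c^\infty(\{|x|<1\})$, normalized so that $\Gamma(\rho)=\rho\,\hat\kappa_0(\rho)$ has $\max|\Gamma|=1$. Fix $R_0\ge2$ with $|\Gamma(\rho)|\le\frac14R_0\min\{\rho,1/\rho\}$. Put
$$Z=4R_0^4,\qquad M=\lfloor\epsilon m/(2R_0)\rfloor,\qquad L=\lfloor c_0\log m\rfloor,\qquad k=M+2L,$$
where $c_0>0$ is small. Write $z=|\xi|^2/m^2$ and $\omega=\xi/|\xi|$.

Let $I_k=\int_0^\infty\Gamma^{2k}\,d\rho/\rho$. Since $|\Gamma|\ge1/2$ on an interval, $I_k\ge c4^{-k}$. Let $\mathbf w(\xi)$ be the function $\lambda\mapsto I_k^{-1/2}\Gamma(|\xi|/\lambda)^k$, viewed in $L^2([m/R_0,2mR_0],d\lambda/\lambda)$. Integrating the bound on $\Gamma$ gives
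$$|\mathbf w|^2\le\min\{1,\ C4^{-k}(Zz)^k,\ C4^{-k}(Z/z)^k\},\qquad|\mathbf w|^2\ge1-C4^{-k}\ \text{ on }\mathcal S_m.\tag{A.6}$$

**Step 2: annihilating operators.** Let $\mathcal V$ be the space of real polynomials
$$q(z,\xi)=\sum_{l=0}^Lz^lp_l(\xi),$$
with each $p_l$ homogeneous of degree $M$. Its dimension $\nu$ is at least $c\epsilon^{d-1}m^{d-1}\log m$.

Use the time variable $\sigma=m^2t$ and the operator $\mathsf z=-\Delta/m^2$. To $q$ associate
$$Q=\sum_l\partial_\sigma^{2l}\,\mathsf z^{L-l}p_l(D).$$
This differential operator is homogeneous of order $k$. Hence one real linear condition on $q$ makes it annihilate all ridge functions in a given direction. So $Qf=0$ for all $q$ in a subspace $\mathcal V_0$ of codimension at most $n$.

Give $\mathcal V$ the $L^2$ norm for the product of the arcsine law on $[0,Z]$ and the uniform law on $S^{d-1}$. Let $(q_a)$ be an orthonormal basis of $\mathcal V_0$, and define
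$$\mathbf F(\xi)=\nu^{-1/2}\,\mathbf w(\xi)\otimes(q_a(z,\omega))_a .$$
Each component is a constant times $\hat\kappa_0(\xi/\lambda)^kz^Lq_a(z,\xi)$. Its kernel is therefore supported in $\{|x|\le kR_0/m\}\subset\{|x|\le\epsilon\}$.

Let $K_0=\sum_aq_a(z,\omega)^2$, and let $K\ge K_0$ be the same sum over an orthonormal basis of $\mathcal V$. By rotation invariance,
$$K=\frac{\nu}{L+1}\Big(1+2\sum_{l=1}^LT_l(2z/Z-1)^2\Big),$$
where $T_l$ are the Chebyshev polynomials. Thus $K\le2\nu$ on $[0,Z]$, and $K\le2\nu(4z/Z)^{2L}$ for $z\ge Z$. Together with (A.6), this gives the first two properties of a filter.

The inequality $\cos^2l\theta+\cos^2(l+1)\theta\ge1-|\cos\theta|$ gives $K\ge c\nu$ for $1\le z\le4$. Also $\int(K-K_0)\le n$. Hence $K_0\ge c\nu/2$ on $\mathcal S_m$ outside a set of measure $Cm^dn/\nu$. For small $\delta$ this is the third property.

**Step 3: the initial value in terms of the residual.** Put $\tilde h=m^{-2}h=(\partial_\sigma+\mathsf z)f$. Take a smooth $\chi(\sigma)$ that equals one near $0$, vanishes for $\sigma\ge2L+4$, and satisfies $|\chi^{(i)}|\le2^i$ for $i\le2L$. It is obtained by convolving a smooth step with $2L$ copies of $\mathbf 1_{[0,1]}$. Define
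$$\varphi(\sigma,z)=\chi(\sigma)\sum_{i=0}^{2L}\frac{(\sigma z)^i}{i!},\qquad\omega_0=z\varphi-\partial_\sigma\varphi .$$
Near $\sigma=0$ we have $\omega_0=z(\sigma z)^{2L}/(2L)!$. For any smooth $V$, integrating $\partial_\sigma(\varphi V)$ gives
$$V(0)=\int_0^\infty\big[\omega_0(\sigma,\mathsf z)V-\varphi(\sigma,\mathsf z)(\partial_\sigma+\mathsf z)V\big]\,d\sigma .$$

Apply this to
$$V=\mathsf z^{2l}f=\partial_\sigma^{2l}f+\sum_{i<2l}(-\partial_\sigma)^i\,\mathsf z^{2l-1-i}\tilde h,$$
and move the $\sigma$-derivatives off $\tilde h$. There are no boundary terms, because $\omega_0$ vanishes to order $2L$ at $0$. We obtain
$$\mathsf z^{2l}f(0)=\int_0^\infty\big[\omega_0\,\partial_\sigma^{2l}f+Y_l(\sigma,\mathsf z)\tilde h\big]\,d\sigma,\qquad Y_l=\sum_{i<2l}z^{2l-1-i}\partial_\sigma^i\omega_0-z^{2l}\varphi .$$
Now apply $\mathsf z^{L-l}p_l(D)$ and sum over $l$. For $q\in\mathcal V_0$ the terms containing $f$ on the right add up to $\int\omega_0Qf=0$. Hence
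$$\mathsf z^Lq(\mathsf z,D)f(0)=\int_0^{2L+4}\sum_l\mathsf z^{L-l}Y_l(\sigma,\mathsf z)\,p_l(D)\tilde h\,d\sigma .$$

Convolving with the compactly supported kernels of Step 2 gives
$$\mathbf F(D)f(0)=\int_0^{2L+4}\mathbf M_\sigma(D)\tilde h\,d\sigma,\qquad \mathbf M_\sigma=\nu^{-1/2}\,\mathbf w\otimes\Big(\sum_lz^{-l}Y_l(\sigma,z)\,p_{a,l}(\omega)\Big)_a,$$
where $p_{a,l}$ are the coefficients of $q_a$. The kernel of $\mathbf M_\sigma$ is also supported in $\{|x|\le\epsilon\}$.

By Leibniz's rule, $|\partial_\sigma^i\varphi|\le3^i(1+z)^{2L}e^\sigma$ for $i\le2L$. So $|Y_l|\le C^L(1+z)^{4L}$. The coefficients of a polynomial of degree $L$ are at most $C^L$ times its maximum on $[0,Z]$. Hence each functional $q\mapsto p_l(\omega)$ has norm at most $C^L\sqrt\nu$ on $\mathcal V$. By (A.6), and since $k\ge10L$,
$$|\mathbf M_\sigma|\le C^L|\mathbf w|\,(z+1/z)^{5L}\le C^L$$
after enlarging $C$. Therefore
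$$\|\mathbf F(D)f(0)\|_{L^2(E)}\le C^L\int_0^{(2L+4)/m^2}\|h(t)\|_{L^2(U)}\,dt\le C^L\sqrt{2L+4}\;m^{-1}\|h\|.$$
For small $c_0$ this gives (A.1). ∎

### A.4 Proof of Theorem 3.2

Fix $\epsilon$ as in Lemma A.1, and let $\delta<1$ work in both propositions. Put $m=K_1m_*$ with $K_1$ a large constant. For large $n$ we have $n^{1/d}\le m_*\le n$. So $\log n\le d\log m$ and $2B\ge\log m$. By (1.1),
$$n\min\{2B,m\}\le2dK_1^{1-d}\,m^d\log m\le\delta^2m^d\log m.$$

If $2B\le\delta m$, apply Proposition A.2 with $2B$ in place of $B$. Otherwise apply Proposition A.3. In both cases we get a filter satisfying (A.1). Its kernel is supported in $\{|x|\le\epsilon\}$, so Lemma A.1 yields
$$cm^{-r}\le\|\mathbf F(D)u_0\|_{L^2(E)}\le C_*\|f(0)-u_0\|_{L^2(U)}+m^{-1/2}\|h\|+m^{-r-1}.$$
This proves (3.1). ∎

## Appendix B. Proof of the upper bound

### B.1 One frequency shell

**Lemma B.1.** *There is $C_1\ge1$ with the following property. Let $\lambda\ge2$, $L\ge1$ and*
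$$C_1(L+\log\lambda)\le b\le\lambda/C_1.$$
*Then there is a set of at most $C\lambda^dL/b$ directions such that, for every $\xi\in\mathcal S_\lambda$, some complex ridge sum $f_\xi$ in these directions has size at most $e^{Cb}$ and satisfies*
$$f_\xi=e^{i\xi\cdot x}\big(e^{-|\xi|^2t}+\varepsilon_\xi(t)\big)+O(e^{-b/2})\quad\text{in }C^2([0,T]\times\{|x|\le R\}).$$
*Here $|\varepsilon_\xi^{(i)}|\le C\lambda^{2i}e^{-L}$ for $i\le2$, and the construction is measurable in $\xi$.*

*Proof.* By permuting and reflecting coordinates, at the cost of a factor $2d$ in the count, we may assume $\xi_1\ge\lambda/\sqrt d$. Write $x=(x_1,x')$, $s=\lambda t$ and $y=(s,x')\in\mathbb R^d$.

Choose a lattice point $\alpha\in(b/\lambda)\mathbb Z^{d-1}$ such that $\eta=\xi'-\xi_1\alpha$ satisfies $8b\le|\eta|\le Cb$. Then $|\alpha|\le C$, so at most $C(\lambda/b)^{d-1}$ lattice points occur. For complex $\rho$ with $|\rho-\xi_1|\le\xi_1/2$, set
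$$k(\rho)=\frac{\rho b}{\lambda},\qquad\gamma(\rho)=\sqrt{|\eta|^2-k^2},\qquad\omega(\rho)=\frac{(i\gamma,\eta)}{k}.$$
These functions are analytic and satisfy
$$\operatorname{Re}\gamma\ge b,\qquad|\omega|\le C,\qquad\omega\cdot\omega=1,\qquad e^{ik\omega\cdot y}=e^{-\gamma s+i\eta\cdot x'}.$$

**Step 1: damped waves from real directions.** Fix a speed $v\in[1,2]$ and put $\ell=x_1+\alpha\cdot x'+vs$. Choose a constant $R_1$ such that $|\ell|\le R_1-6$ when $0\le s\le1$ and $|x|\le R$. Since $b/\lambda\le1/2$, there is a constant $S\ge1$ such that
$$\ell+(b/\lambda)\,\theta\cdot y\ge R_1+6\qquad\text{for }s\ge S,\ |x|\le R,\ \theta\in S^{d-1}.$$

Take Fekete points $\theta_j\in S^{d-1}$ for polynomials of degree at most $M$, that is, points maximizing the interpolation determinant. There are at most $CM^{d-1}$ of them, and their Lagrange polynomials satisfy $|l_j|\le1$ on the sphere.

Every complex $\omega$ with $\omega\cdot\omega=1$ has the form $e\cos(i\beta)+e'\sin(i\beta)$, with $\beta$ real and $e,e'$ real orthonormal vectors. Restrict polynomials to the great circle through $e$ and $e'$, where they become trigonometric polynomials. This shows that the interpolation formula remains valid at $\omega$, and that $|l_j(\omega)|\le(2|\omega|)^M$.

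Apply the formula to the degree-$M$ Taylor polynomial of $\theta\mapsto e^{ik\theta\cdot y}$. For complex $|y|\le S+R+1$, the Taylor remainder is at most $(Cb/M)^M$. Taking $M=\lceil C_2b\rceil$ with $C_2$ large, we get for these $y$
$$\Big|e^{-\gamma s+i\eta\cdot x'}-\sum_jl_j(\omega(\rho))\,e^{ik\theta_j\cdot y}\Big|\le e^{-M}.\tag{B.1}$$
Cauchy's estimates give the same bound, up to a constant, for two derivatives on $|y|\le S+R$.

**Step 2: cutting off the profiles.** Let $\chi$ be the convolution of $\mathbf 1_{[-R_1,R_1]}$ with the probability density proportional to $(\sin z/z)^{2N}$. Then $\hat\chi$ is supported in $[-2N,2N]$ and $|\hat\chi|\le2R_1$.

All derivatives of $\sin z/z$ are bounded by $2/|z|$, and the normalizing constant is $O(\sqrt N)$. So for large $N$, Leibniz's rule gives
$$\big|(\chi-\mathbf 1_{[-R_1,R_1]})^{(i)}(z)\big|\le e^{-N}(2N)^i\qquad\text{for all }i\ge0,\ \ \big||z|-R_1\big|\ge6 .$$
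If $a$ is analytic on $|\rho-\xi_1|\le4N$, expanding it at $\xi_1$ therefore gives, for the same $z$,
$$\frac1{2\pi}\int\hat\chi(\rho-\xi_1)\,a(\rho)\,e^{i\rho z}\,d\rho=a(\xi_1)\,e^{i\xi_1z}\,\mathbf 1_{[-R_1,R_1]}(z)+O(e^{-N}\sup|a|).\tag{B.2}$$

Take $N=\lceil C_3M\rceil$ with $C_3$ large. For $C_1$ large we have $4N\le\xi_1/2$. Define
$$\phi_j(z)=\frac1{2\pi}\int\hat\chi(\rho-\xi_1)\,l_j(\omega(\rho))\,e^{i\rho z}\,d\rho,\qquad W_v=\sum_j\phi_j\big(\ell+(b/\lambda)\,\theta_j\cdot y\big).$$
This ridge sum has at most $Cb^{d-1}$ terms and size at most $e^{Cb}$. With $\gamma_0=\gamma(\xi_1)$, we claim that
$$\big\|W_v-e^{i\xi\cdot x-(\gamma_0-i\xi_1v)s}\big\|_{C^2}\le C\lambda^5e^{-b}.\tag{B.3}$$

For $s\le S$, (B.1) shows that $W_v$ is within $CNe^{-M}$ of
$$\frac1{2\pi}\int\hat\chi(\rho-\xi_1)\,e^{i\rho\ell-\gamma(\rho)s+i\eta\cdot x'}\,d\rho .$$
There are three ranges of $s$.

- If $s\le1$, this integral equals the target up to $O(e^{-N})$, by (B.2).
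- If $1\le s\le S$, both the integral and the target are $O(Ne^{-b})$.
- If $s\ge S$, (B.2) bounds each term of $W_v$ by $C^Me^{-N}$. So $W_v$ and the target are both $O(e^{-b})$.

Two derivatives in $(t,x)$ multiply each estimate by at most $C\lambda^4$. This proves (B.3).

**Step 3: fast decay from slow decay.** Put $p=|\xi|^2/\lambda$, so that $e^{-|\xi|^2t}=e^{-ps}$. Let $K=\lceil C_4\lambda L/b\rceil$, and for $1\le q\le K$ set
$$v_q=1+q/K,\qquad\mu_q=\gamma_0-i\xi_1v_q,\qquad\mathcal B(z)=\prod_q\frac{z-\mu_q}{z+\bar\mu_q}.$$
Each factor of $\mathcal B(p)$ has squared modulus $1-4p\gamma_0/|p+\bar\mu_q|^2\le1-cb/\lambda$. So $|\mathcal B(p)|\le e^{-L}$ for $C_4$ large.

Integrate
$$\frac{\mathcal B(p)\,e^{-zs}}{\mathcal B(z)(z-p)}\Big(\frac{2p}{z+p}\Big)^3$$
over the imaginary axis, where $|\mathcal B|=1$, and collect the residues in the right half-plane. For $s\ge0$ and $i\le2$ this gives
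$$\Big|\partial_s^i\Big(e^{-ps}-\sum_qc_qe^{-\mu_qs}\Big)\Big|\le C\lambda^ie^{-L},\qquad c_q=\frac{\mathcal B(p)}{\mathcal B'(\mu_q)(p-\mu_q)}\Big(\frac{2p}{p+\mu_q}\Big)^3 .$$

With $X=2\gamma_0K/\xi_1\le CL$, we have
$$|\mathcal B'(\mu_q)|\ge\frac1{2\gamma_0}\prod_{i\ge1}\Big(1+\frac{X^2}{i^2}\Big)^{-1}\ge\frac{e^{-\pi X}}{2\gamma_0}.$$
Since $|p-\mu_q|\ge\xi_1$, it follows that $\sum_q|c_q|\le e^{CL}$.

Set $f_\xi=\sum_qc_qW_{v_q}$. The error coming from (B.3) is at most $C\lambda^5e^{CL-b}$, which is at most $e^{-b/2}$ for $C_1$ large. The directions depend on $\xi$ only through $\alpha$. Their number is at most
$$C(\lambda/b)^{d-1}\cdot K\cdot b^{d-1}\le C\lambda^dL/b.\qquad∎$$

### B.2 Proof of Theorem 3.3

**The activation.** Choose functions $\varphi_i\in C_c^\infty(-1,1)$ with $|\varphi_i|\le1$ whose restrictions to $[-\frac12,\frac12]$ approximate, in $C^2$, every $C^2$ function bounded by $\frac12$ there. Put
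$$\psi_*(z)=\sum_{i\ge1}\varphi_i(z-2i).$$
On a compact set, a real ridge function $\phi(\ell)$ is a $C^2$ limit of single units $2\sup|\phi|\,\psi_*(\ell/R'+2i)$, for a suitable $R'$. It therefore suffices to construct ridge sums of size at most $e^B/2$.

**Truncation.** Let $m$ be a large power of two. Let $u_m$ be $u$ with the frequencies $|\xi|>m$ removed from $u_0$. It solves the equation exactly. The energy estimate and the trace theorem, in the original coordinates, give
$$J(u_m)+\|u_m-u\|_*^2\le Cm^{-2r}.$$
Moreover $J(f)^{1/2}\le J(u_m)^{1/2}+C\|f-u_m\|_{C^2}$.

**The objective.** Let $m\le n^2$, and put
$$L=(r+d+5)\log m,\qquad b_\lambda=\min\{B/C_5,\ \lambda/C_1\}.$$
Choose $C_5$ large, then $C_0$ large, and choose a power of two $\lambda_0\asymp\log m$ such that $b_\lambda\ge2C_1L$ for all $\lambda\ge\lambda_0$. For each dyadic $\lambda$ with $\lambda_0\le\lambda<m$, apply Lemma B.1 and form
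$$\operatorname{Re}\ (2\pi)^{-d}\int_{\mathcal S_\lambda}\hat u_0(\xi)f_\xi\,d\xi .$$
This is a ridge sum in the directions given by the lemma. We have $\int_{|\xi|\le m}|\hat u_0|\le Cm^{d/2}$. So the total $C^2$ error is $O(m^{-r})$, and the total size is at most $Cm^{d/2}e^{CB/C_5}\le e^B/4$.

What remains of $u_m$ is $u^{\rm sm}$ together with the frequencies below $\lambda_0$. Its $C^k$ norm is at most $C_k(\log m)^{2k+d}$ for every $k$. Extend it to a periodic function of $(t,x)$, and truncate the Fourier series at degree $m^{1/(2d+2)}$. This adds $O(\sqrt m)$ terms, with size bounded by a power of $\log m$ and $C^2$ error $O(m^{-r})$.

We have obtained $J(f)\le Cm^{-2r}$. Since $d\ge2$, the number of terms is at most
$$C\sum_\lambda\frac{\lambda^dL}{b_\lambda}+C\sqrt m\le C\Big(\frac{m^d}B+m^{d-1}\Big)\log m .$$
This is at most $n$ when $m$ is comparable to a small multiple of $m_*$.

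**The norm $\|\cdot\|_*$.** Keep the same $b_\lambda$, but use $L_\lambda=1+(r+1)\log(m/\lambda)$ in place of $L$. The errors $O(e^{-b_\lambda/2})$ still sum to $O(m^{-r})$. By Plancherel's theorem, the errors $\varepsilon_\xi$ contribute at most
$$C\sum_\lambda\lambda^{-r}e^{-L_\lambda}\le Cm^{-r}.$$
The number of terms is now at most $C(m^d/B+m^{d-1})$. So we may take $m$ comparable to $\min\{(nB)^{1/d},n^{1/(d-1)}\}$, which is at least $(\log n)^{1/d}m_*$. ∎

## Appendix C. Proof of Theorem 4.1

**The Fourier transform of the data.** By a partition of unity, $u_0$ is a smooth compactly supported function plus finitely many pieces of small support. In suitable orthogonal coordinates, each piece is
$$\alpha(x',y)\,y^s\,\mathbf 1_{\{y>0\}},\qquad y=x_d-\gamma(x'),$$
with $\alpha\in C_c^\infty$ and $\det\nabla^2\gamma\ne0$.

Integration in $y$ produces a symbol in $\xi_d$ with leading term $s!\,\alpha(x',0)(i\xi_d)^{-s-1}$. The remaining phase $\xi'\cdot x'+\xi_d\gamma(x')$ has at most one critical point, and it is nondegenerate. Stationary phase with parameters [5, Section 7.7] shows that the transform of the piece at $\xi=\rho\omega$, for $\rho\ge1$ and $\omega\in S^{d-1}$, has the form
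$$e^{-i\rho H(\omega)}a(\rho,\omega),\qquad|\partial_\rho^i\partial_\omega^\beta a|\le C_{i,\beta}\,\rho^{-s-(d+1)/2-i},\tag{C.1}$$
with $H$ real and smooth. The leading coefficient is nonzero in the normal directions at points where $\alpha(x',0)\ne0$.

For $r=s+\frac12$ we have $s+(d+1)/2=r+d/2$. So (C.1) gives part 1 of Condition 3.1. Applying the same computation to $\zeta u_0$, with $\zeta$ supported near a point of $\{\Phi=0\}\cap\Omega$ where $\zeta_1\ne0$, gives part 3. Theorem 3.2 now yields the lower bound.

**Decomposition into localized waves.** Fix a small $\epsilon>0$ and then a large integer $K$. Below, the exponents $C$ do not depend on $\epsilon$ or $K$, although multiplicative constants may.

Define $u_m$ as in Appendix B, but with a smooth dyadic partition $\beta(|\xi|/\lambda)$, where $\operatorname{supp}\beta\subset[\frac12,2]$. Then $u_m$ is a fixed smooth function plus $O(\log m)$ blocks, one for each piece (C.1) and each dyadic $2\le\lambda\le m$. It suffices to approximate $u_m$ within $O(m^{-r})$ in $C^2$.

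Extend $e^{-\sigma}$ from $\sigma\ge0$ to a Schwartz function $G$ whose first $K$ moments vanish. This is done by adding a suitable bump supported in $\sigma<0$. Then $\hat G(v)=O(|v|^K)$, and for $t\ge0$,
$$e^{-\rho^2t}=\frac{\lambda}{2\pi\rho}\int\hat G(\lambda v/\rho)\,e^{i\rho\lambda vt}\,dv .$$
So each block equals
$$\int_{S^{d-1}}\int_{\mathbb R}\Psi_\lambda\big(\omega,v;\ \lambda(\omega\cdot x-H(\omega)+\lambda vt)\big)\,dv\,d\omega,$$
where
$$\Psi_\lambda(\omega,v;z)=\frac{\lambda^d}{(2\pi)^{d+1}}\int\beta(\varrho)\,a(\lambda\varrho,\omega)\,\hat G(v/\varrho)\,\varrho^{d-2}e^{i\varrho z}\,d\varrho .$$

By (C.1), $\lambda^{-d}\Psi_\lambda$ is smooth in $\omega$ and Schwartz in $(v,z)$, uniformly in $\lambda$. It is also $O(|v|^K)$, together with its $z$-derivatives. Restricting the integral to $m^{-\epsilon}\le|v|\le m^\epsilon$ therefore causes a $C^2$ error $O(m^{C-\epsilon K})$.

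On this range, use a composite quadrature rule of order $K$ in $(\omega,v)$, with mesh $m^{-1-4\epsilon}$ and total absolute weight $O(m^\epsilon)$.

- If $\lambda t\le m^{3\epsilon}$, each derivative in $(\omega,v)$ costs a factor $O(m^{1+3\epsilon})$. The quadrature error in $C^2$ is $O(m^{C-\epsilon K})$.
- If $\lambda t\ge m^{3\epsilon}$, then $|z|\ge m^\epsilon$. Both the integral and the quadrature sum decay faster than any power of $m$.

For large $K$, this approximates all the blocks within $O(m^{-r})$ by $O(m^{d+C\epsilon})$ ridge functions.

**Conversion to tanh.** Let $\tau(z)=\tanh(z+1)-\tanh(z-1)$. Its transform is
$$\hat\tau(\varrho)=\frac{2\pi\sin\varrho}{\sinh(\pi\varrho/2)},$$
which decays exponentially and has no zero in $[-2,2]$. With $\delta=m^{-\epsilon}$, Poisson summation gives, for $|\varrho|\le2$,
$$e^{i\varrho z}=\frac{\delta}{\hat\tau(\varrho)}\sum_{j\in\mathbb Z}e^{i\varrho j\delta}\,\tau(z-j\delta)+O(e^{-c/\delta})\quad\text{in }C^2(\mathbb R).\tag{C.2}$$
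Insert this in the definition of $\Psi_\lambda$. The resulting coefficients are $\delta\lambda^d$ times a uniformly Schwartz function of $j\delta$. So the terms with $|j\delta|>m^{2\epsilon}$ are negligible, and each profile needs $O(m^{3\epsilon})$ tanh units.

For the fixed smooth part, truncate a Fourier series at degree $m^\epsilon$ and apply (C.2) with $\varrho=1$ to each term. Here $|z|\le Cm^\epsilon$ on the domain, so the same truncation in $j$ is valid.

Taking real parts, we obtain a tanh network with $J\le Cm^{-2r}$. Both its width and the absolute sum of its output weights are $O(m^{d+C\epsilon})$. Hence
$$\inf_{f\in\mathfrak C^n_{2\log n}(\tanh)}J(f)\le C_\epsilon\,n^{-2r/(d+C\epsilon)}$$
for large $n$. Since $\epsilon$ is arbitrary, the proof is complete. ∎
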